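# A Complete Approach to Causal Identification in Acyclic Linear Models under Markov Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

When the causal graph is unknown, which effects does a covariance matrix determine? We answer this question for acyclic linear models with arbitrary correlated errors, assuming faithfulness and no selection bias. Given the partial ancestral graph (PAG), a polynomial-time algorithm decides, at every faithful covariance matrix, whether a total or joint effect is determined, and computes it if it is. Such an effect is determined throughout a Markov equivalence class exactly when every proper possibly directed path from the treatments to the outcome starts with a visible edge. Hedges, the other obstruction in the nonparametric theory, therefore disappear under linearity. A related graphical criterion covers direct and controlled effects. Finally, every scalar effect that is not determined can equal any real number, so these assumptions never yield a bound or a sign without yielding the value.

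## Introduction

An investigator who does not know the causal graph can still learn its Markov equivalence class. With latent confounders, this class is represented by a PAG, which the FCI algorithm recovers from conditional independences (Spirtes, Glymour, and Scheines 2000; Zhang 2008a). The next task is to find the effects on which all the remaining models agree.

For nonparametric models, the IDP algorithm solves this task completely (Jaber, Zhang, and Bareinboim 2019). Zhang, Chen, and Pearl (2020) took it up for linear models. They observed that linearity identifies additional effects, and gave a sufficient condition for identifying edge coefficients in a partially specified graph. How much linearity can identify was left open.

To see what is missing, consider the graph with edges

$$
w\to x\to a\to b\to y,\qquad x\to b,\qquad w\to y,\qquad s\to y,\qquad s\leftrightarrow x,\quad s\leftrightarrow a,\quad s\leftrightarrow b. \tag{1}
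$$

The effect of $x$ on $y$ is not nonparametrically identifiable, even if the graph is known. If only its equivalence class is known, neither coefficient leaving $x$ is identifiable under linearity. Yet all faithful linear models with the same covariance matrix agree on the total effect of $x$ on $y$. Neither do-calculus nor multiplication of identified coefficients finds it.

Our approach is to describe all the linear models that explain a given covariance matrix. Each of them differs from a system of ordinary regressions only by a mixing of errors along invisible edges. For faithful acyclic models without selection bias, this description gives three main results:

- Every effect is either a single number or completely unrestricted (Theorem 1).
- A path condition on the PAG characterizes the total, joint, direct and controlled effects that are identified throughout the class (Theorem 3).
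- A polynomial-time algorithm for total and joint effects is complete at every faithful covariance matrix (Theorems 2 and 5). This includes matrices that satisfy Verma constraints, where it can identify more than the PAG alone guarantees.

## Preliminaries

Let $V$ be a set of $n$ centered observed variables. A *graph* on $V$ has directed and bidirected edges and no directed cycle. A pair of nodes may carry both kinds of edge. We write $pa$, $sib$ and $an$ for parents, bidirected neighbors and ancestors, and count a node as its own ancestor. A *district* is a connected component of the bidirected edges.

A *linear model* with graph $G$ consists of equations

$$v=\sum_u\lambda_{uv}\,u+e_v .$$

Here $\lambda_{uv}=0$ unless $u\to v$. The errors have a positive definite covariance matrix, and distinct errors $e_u,e_v$ are uncorrelated unless $u\leftrightarrow v$. An acyclic linear model with explicit latent variables reduces to this form by latent projection.

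**Definition 1.** An *explanation* of a positive definite matrix $\Sigma$ is a linear model with covariance matrix $\Sigma$ in which the partial covariance $\sigma_{ab\cdot S}$ vanishes exactly when $S$ m-separates $a$ and $b$. We call $\Sigma$ *faithful* if it has an explanation. A quantity is *identified at $\Sigma$* if it has the same value in all explanations.

For Gaussian data, $\Sigma$ contains all the observable information.

The errors of an explanation form a basis of the space of linear combinations of $V$. For such a combination $\ell$, let $\tau_x(\ell)$ be the coefficient of $e_x$ in $\ell$. This is the *total effect* of $x$ on $\ell$.

Fix a set $X$ of treatments and an outcome $y\notin X$. Let $p_X(a,b)$ be the sum of the products of coefficients along all directed paths from $a$ to $b$ with no interior node in $X$, and put $p_X(b,b)=1$. Substituting the equations of the untreated nodes gives

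$$
y=\sum_{z\in X}p_X(z,y)\,z+\sum_{v\notin X}p_X(v,y)\,e_v. \tag{2}
$$

The vector $\theta=(p_X(z,y))_{z\in X}$ is the *joint effect* of $X$ on $y$. Its coordinate $p_X(x,y)$ is the *controlled effect* of $x$. This is the total effect when $X=\{x\}$, and the *direct effect* $\lambda_{xy}$ when $X=V\setminus\{y\}$.

By acyclicity, the variables in $X$ and the errors $e_v$ with $v\notin X$ form a basis. Hence $\theta$ is the unique vector satisfying

$$
\tau_x\Big(y-\sum_{z\in X}\theta_z z\Big)=0\quad\text{for all }x\in X. \tag{3}
$$

## Patterns

Every graph $G$ has a *maximal ancestral graph* (MAG) with the same m-separations and ancestor relations (Richardson and Spirtes 2002). Two nodes are adjacent in the MAG if no set separates them. Their edge is $a\to b$ if $a\in an(b)$, and is bidirected if neither is an ancestor of the other. In particular, the MAG contains every directed edge of $G$.

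The patterns in this paper are PAGs. The PAG $\mathcal P$ of a faithful $\Sigma$ shows the edge marks shared by all MAGs in the Markov equivalence class, and has a circle in place of every other mark. Its edges are $\to$, $\leftrightarrow$, $\circ\!\!\to$ and the *circle edges* $\circ\!\!-\!\!\circ$. A *bucket* is a connected component of the circle edges. The symbol $*$ stands for any mark.

**Definition 2** (Zhang 2008b). An edge $a\to b$ of a MAG or PAG is *visible* if there is a path

$$u\;*\!\!\to c_1\leftrightarrow\cdots\leftrightarrow c_k=a,\qquad k\ge1,$$

such that $u$ is not adjacent to $b$ and $c_i\to b$ for all $i$. Otherwise it is *invisible*.

**Definition 3.** The set $N(a)$ of *uncertain children* of $a$ consists of the nodes $b$ for which $\mathcal P$ contains $a\circ\!\!-\!\!\circ\, b$, or $a\circ\!\!\to b$, or an invisible edge $a\to b$.

An edge that is visible in $\mathcal P$ is visible in every MAG of the class. So if $a\to b$ is invisible in one of those MAGs, then $b\in N(a)$.

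A *standard MAG* is obtained from $\mathcal P$ by turning each $\circ\!\!\to$ into $\to$ and orienting each bucket without directed cycles or unshielded colliders. Every standard MAG belongs to the class (Zhang 2008a). In each bucket, any chosen node can be placed first.

For a MAG $M$ in the class, regress each variable on its parents:

$$v=\sum_{u\in pa_M(v)}\beta^M_{uv}\,u+r^M_v .$$

These equations form an explanation of $\Sigma$, which we call the *regression model* of $M$. We write $B^M$ for its coefficient matrix and $p^M_X$ for its path sums.

## The Set of All Explanations

If $a\to b$ is invisible in $M$, any multiple of $r^M_a$ can be added to the error of $b$, and the result is another explanation. The appendix shows that every explanation arises from a regression model by mixing errors along invisible edges. This determines the shape of the set of explanations.

Call a function of $\Lambda=(\lambda_{uv})$ a *path effect* if it is a linear combination of products $\lambda_{v_0v_1}\cdots\lambda_{v_{k-1}v_k}$ over sequences of distinct nodes. Total, direct, controlled and indirect effects are path effects. So are differences between them.

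**Theorem 1 (All or nothing).** *Let $\Sigma$ be faithful. The coefficient matrices of its explanations form a connected finite union of affine subspaces. Every path effect is either identified at $\Sigma$ or takes every real value among the explanations of $\Sigma$.*

No genericity assumption is needed. Without latent confounding, the possible values of an effect form a finite list, which provides bounds (Maathuis, Kalisch, and Bühlmann 2009). By Theorem 1, once confounding is allowed, two possible values imply that all values are possible.

## Auxiliary Variables Certified by a Pattern

An auxiliary variable is built by subtracting known direct effects from a variable (Chen, Pearl, and Bareinboim 2016). For completeness we need a wider notion, in which the subtracted coefficients need not be causal.

**Definition 4.** A linear combination $\ell$ of $V$ is a *certified auxiliary variable for $x$* if $\tau_x(\ell)=0$ in every explanation of $\Sigma$.

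By (3), a joint effect is identified and equals $\theta$ exactly when $y-\sum_z\theta_z z$ is certified for every treatment. Although the definition ranges over all explanations, a single MAG supplies every certified variable.

**Theorem 2 (Completeness of auxiliary variables).** *Let $\Sigma$ be faithful, and let $M$ be a standard MAG in which $x$ is first in its bucket. The certified auxiliary variables for $x$ are exactly the elements of*

$$\operatorname{span}\{\,r^M_v : v\notin N(x)\cup\{x\}\,\}.$$

## Graphical Identification in Patterns

We next characterize the effects whose identification follows from the pattern alone. Fix $X$ and $y$.

**Definition 5.** A *route* is a path in $\mathcal P$ with no interior node in $X$ whose edges, read from its start, are all $\to$, $\circ\!\!\to$ or $\circ\!\!-\!\!\circ$. A treatment $z$ is *exposed* if some route from $z$ to $y$ has its second node in $N(z)$.

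Below, "almost every" refers to Lebesgue measure on the parameters of any MAG in the class.

**Theorem 3 (Graphical criterion).** *Let $\mathcal P$ be the PAG of a faithful matrix, and let $x\in X$. Consider the condition*

> $(\star)$ *$x$ is not exposed, and no route leads from $x$ to an exposed treatment outside the bucket of $x$.*

*(i) If $(\star)$ holds, then $p_X(x,y)$ is identified at every faithful $\Sigma$ with PAG $\mathcal P$. It equals $p^M_X(x,y)$ for every MAG $M$ in the class.*

*(ii) If $(\star)$ fails, then $p_X(x,y)$ takes every real value at almost every such $\Sigma$. For a direct effect, it does so at every such $\Sigma$.*

For the direct effect $\lambda_{xy}$, the condition is local. It says that $y\notin N(x)$, and that $y\notin N(z)$ whenever $x\to z$ or $x\circ\!\!\to z$. Applying the theorem to all the treatments gives the following.

**Corollary 1.** *The joint effect of $X$ on $y$ is identified at every faithful $\Sigma$ with PAG $\mathcal P$ if and only if every route from $X$ to $y$ starts with a visible edge.*

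This condition is called *amenability*. It is known to be necessary, but not sufficient, for covariate adjustment (Perković et al. 2018) and for nonparametric identification (Jaber, Zhang, and Bareinboim 2019). In linear models it is sufficient. The identifying formula is a polynomial in ordinary regression coefficients.

The formula also survives when only the observed distribution is linear Gaussian and the hidden mechanisms are not.

**Theorem 4 (Nonlinear mechanisms).** *Consider a causal DAG with latent variables in which each observed variable has a positive density given its parents. Suppose the observed distribution is centered Gaussian and faithful to the DAG, and no treatment is exposed. Assign the treatments independently at random, with positive densities and finite means. Then, under this intervention,*

$$\mathbb E[y]=\sum_{z\in X}p^M_X(z,y)\,\mathbb E[z]$$

*for every MAG $M$ in the class.*

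## Algorithm for Complete Identification

The exceptional set in Theorem 3(ii) has measure zero, but it cannot be ignored. If the true graph implies a Verma constraint, all its covariance matrices may lie in that set. The following algorithm uses the numerical values in $\Sigma$ as well as the pattern, and has no exceptional set.

**Complete Linear Identification (CLI)**

**Input:** a faithful $\Sigma$, its PAG $\mathcal P$, treatments $X$ and an outcome $y\notin X$.

**Output:** the joint effect of $X$ on $y$, or FAIL.

**Step 1:** For each $x\in X$, compute $N(x)$ and a standard MAG $M_x$ in which $x$ is first in its bucket.

**Step 2:** Fit the regression model of $M_x$ and set $T^x=(I-B^{M_x})^{-1}$.

**Step 3:** Form the following linear system in $\theta$:

$$
T^x_{wy}=\sum_{z\in X}\theta_z\,T^x_{wz}\qquad\text{for all }x\in X,\ w\in N(x)\cup\{x\}. \tag{4}
$$

**Step 4:** Return a solution if one exists. Otherwise return FAIL.

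**Theorem 5 (Soundness and completeness).** *At every faithful $\Sigma$, CLI returns the joint effect if it is identified and returns FAIL otherwise. After FAIL, some coordinate of the joint effect takes every real value among the explanations. Given $\mathcal P$, CLI uses $O(|X|n^4)$ exact arithmetic operations and comparisons.*

The same theory shows where experiments are needed.

**Corollary 2.** *Let $\Sigma$ be faithful and $W\subseteq V$. The total effects $(\tau_x)_{x\in W}$ distinguish all coefficient matrices of explanations of $\Sigma$ if and only if $W$ contains every node with $N(x)\neq\varnothing$.*

## Examples

**An effect beyond do-calculus and edgewise identification.** The graph (1) is a MAG. Its PAG contains $w\circ\!\!\to x\leftrightarrow s$, the circle edge $a\circ\!\!-\!\!\circ\,b$, and the edges $x\to a$ and $x\to b$. The last two are visible because of $w$. Thus $N(x)=\varnothing$, and the total effect of $x$ on $y$ is

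$$(\beta_{xb}+\beta_{xa}\beta_{ab})\,\beta_{by}=\frac{\sigma_{xb}}{\sigma_{xx}}\cdot\frac{\sigma_{by\cdot sw}}{\sigma_{bb\cdot sw}} .$$

The sets $\{s,b\}\subset\{x,s,b\}$ form a hedge, so the interventional distribution is not nonparametrically identifiable (Shpitser and Pearl 2006). Since $a$ and $b$ are uncertain children of each other, Theorem 3 shows that $\lambda_{xa}$ and $\lambda_{xb}$ are each unrestricted.

**An effect identified by a Verma constraint.** Let the true graph be

$$x\to a\to b\to z\to y,\qquad u\to z,\qquad b\leftrightarrow y,$$

and let $X=\{x,z\}$. The MAG replaces $b\leftrightarrow y$ by $b\to y$ and adds $a\to y$. In the PAG, $N(x)=\{a\}$ and $N(z)=\varnothing$. The route $x,a,y$ exposes $x$, so the pattern does not guarantee identification.

However, system (4) is solvable exactly when

$$\beta_{ay}+\beta_{ab}\beta_{by}=0,$$

and this is the Verma constraint of the true graph. CLI therefore returns $(\theta_x,\theta_z)=(0,\beta_{zy})$ at every faithful matrix this graph generates. No faithfulness assumption about Verma constraints is used.

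## Related Work

Zhang, Chen, and Pearl (2020) extended the instrumental sets of Chen, Kumor, and Bareinboim (2017) to partially specified graphs, and alternated identification with discovery. Their patterns are more general than PAGs, and their identification condition is only shown to be sufficient. Their discovery step assumes a stronger form of faithfulness, under which further effects can be identified. Our results give the limit under ordinary faithfulness. For recent work on equivalence notions finer than Markov equivalence, see van Ommen (2024) and Asiaee et al. (2026).

Jaber, Zhang, and Bareinboim (2019) showed that nonparametric identification from a PAG has two obstructions: failure of amenability, and hedges. Jaber et al. (2022) treated conditional effects. Maathuis and Colombo (2015) and Perković et al. (2018) studied covariate adjustment. Malinsky and Spirtes (2017) used adjustment within each MAG to list possible linear effects.

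Without latent variables, amenability characterizes identification (Perković 2020), and Guo and Perković (2022) obtained efficient least squares estimators. Corollary 1 is the linear counterpart of that characterization with latent confounding. Nandy, Maathuis, and Richardson (2017) computed joint effects from single-variable effects, an idea that underlies (3).

Richardson and Spirtes (2003) and Borboudakis, Triantafillou, and Tsamardinos (2012) studied the causal meaning of individual MAG edges. Our proofs use the theory of visibility and invariance of Zhang (2008b), and the edge changes of Zhang and Spirtes (2005) and Tian (2005a). Orthogonalizing the errors of a known graph appears in Tian (2005b).

## Conclusion

We determined what a covariance matrix reveals about total, joint and direct effects in faithful acyclic linear models with correlated errors and no selection bias. For any other single controlled effect, our criterion is exact for identification throughout a class. We do not give an efficient test for such an effect at the exceptional matrices.

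Acyclicity cannot be dropped. The cyclic graph $z_1,z_2\to a\rightleftarrows b\rightleftarrows c$ has the same d-separations as the DAG with edges $z_i\to a$, $z_i\to b$, $a\to b$, $a\to c$ and $b\to c$. The effect of $c$ on $b$ is zero in every acyclic explanation, but not in the cyclic model. Feedback, selection bias and stronger faithfulness assumptions need separate treatment.

## Appendix

### Supplemental Facts and Definitions

In a PAG, $pa(b)$ denotes the nodes $a$ with $a\to b$ or $a\circ\!\!\to b$, and $sib(b)$ denotes those with $a\leftrightarrow b$. We use five known results.

**F1** (Spirtes et al. 1998; Richardson 2003). In a linear model, m-separation implies a vanishing partial covariance. For an ancestral set $A$, let $G^A$ be the undirected graph on $A$ that makes $D\cup pa(D)$ a clique for each district $D$ of the induced subgraph $G[A]$. Then $S$ m-separates $a$ and $b$ if and only if it separates them in $G^A$ for $A=an(\{a,b\}\cup S)$.

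**F2** (Richardson and Spirtes 2002, Section 8). The linear models on a MAG smoothly and bijectively parameterize the positive definite matrices that satisfy its vanishing partial covariances. The coefficients are recovered by regression on parents.

**F3** (Spirtes and Richardson 1997). Markov equivalent MAGs have the same adjacencies and unshielded colliders, and agree on the collider status of the node discriminated by any path that is discriminating in both. We use this in the following form. Suppose both contain $u\,*\!\!\to c_1\leftrightarrow\cdots\leftrightarrow c_k$, with $u$ not adjacent to $b$ and $c_i\to b$ for all $i<k$. Then $c_k\to b$ belongs to both or to neither.

**F4** (Zhang and Spirtes 2005; Tian 2005a). Any two MAGs in a class are joined by a sequence of MAGs in the class in which each step exchanges one edge $a\to b$ with $a\leftrightarrow b$, in either direction.

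**F5** (Zhang 2006, Section 3.3; Zhang 2008a). Buckets are chordal, and every edge inside a bucket is a circle edge. Nodes in the same bucket have the same sets $pa$ and $sib$ in $\mathcal P$. Every standard MAG belongs to the class.

We record some immediate consequences.

By F2, null sets do not depend on the MAG used for parameterization. If one matrix in the model is faithful, then almost all are, because partial covariances are rational functions of the parameters.

By F5, a route that leaves a bucket never returns to it. Otherwise the tails of its intervening non-circle edges would form a directed cycle in a standard MAG. Also, in a standard MAG, a chordless path inside a bucket that starts at the first node is directed, since there are no unshielded colliders. So the first node is an ancestor of its whole bucket.

**Definition 6.** In a MAG or PAG, a node $b$ *covers* a set $C$ if

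$$C\cup pa(C)\subseteq pa(b)\qquad\text{and}\qquad sib(C)\subseteq C\cup sib(b).$$

**Lemma 1.** *Let $a\in pa(b)$ in a MAG or PAG. The edge between them fails to be a visible edge if and only if $b$ covers a set containing $a$. That set can be taken to be connected by bidirected edges.*

*Proof.* Suppose $b$ covers $C\ni a$, and consider a path as in Definition 2. No $c_i$ is a sibling of $b$, so working backwards from $c_k=a$ puts every $c_i$ in $C$. Then $u\in pa(C)\cup sib(C)$ is adjacent to $b$, a contradiction.

Conversely, suppose the edge is not a visible edge. Let $C$ be the bidirected component of $a$ within $pa(b)$, and let $u\,*\!\!\to c$ with $c\in C$.

We first show that $u$ is adjacent to $b$. If it is not, join $c$ to $a$ by a bidirected path $c_1,\dots,c_k$ in $C$. In a MAG, this makes $a\to b$ visible. In a PAG, all the edges $c_i\to b$ belong to a standard MAG. Induction on $i$ using F3 puts them in every MAG of the class, so again $a\to b$ is visible.

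Next, $b\to u$ cannot occur in the MAG, or in any standard MAG of the PAG, because $c\to b\to u\,*\!\!\to c$ is not ancestral. Since a circle edge can be oriented either way, $u\in pa(b)\cup sib(b)$. If $u\in pa(c)$, ancestrality gives $u\in pa(b)$. If $u\in sib(c)\cap pa(b)$, then $u\in C$. Hence $b$ covers $C$. ∎

Let $Q(a)$ be the smallest set that contains $a$ and contains $N(c)$ whenever it contains $c$. Part (i) of the next lemma is also used in the theory of adjustment (Perković et al. 2018).

**Lemma 2.** *Let $M$ be a standard MAG in which $a$ is first in its bucket.*

*(i) For every $b\in N(a)$, the edge $a\to b$ is invisible in $M$.*

*(ii) Every $v\in Q(a)$ is a descendant of $a$ in $M$. If $v$ is also adjacent to $a$, then $v\in N(a)$.*

*Proof.* (i) The graphs $M$ and $\mathcal P$ have the same bidirected edges. The extra parents of a node in $M$ are circle neighbors, and $a$ has no extra parents. If $a\circ\!\!-\!\!\circ\, b$, then F5 shows that $b$ covers $\{a\}$ in $M$.

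Otherwise $b$ covers a bidirected-connected set $C\ni a$ in $\mathcal P$. If $C=\{a\}$, it is still covered in $M$. If $|C|\ge2$, let $c'$ be a circle neighbor of some $c\in C$. The node $c$ has a sibling in $C$, which by F5 is also a sibling of $c'$. So $c'\in C\cup sib(b)$. But $c'\leftrightarrow b$ would imply $c\leftrightarrow b$, and therefore $c'\in C$. Thus $b$ covers $C$ in $M$, and Lemma 1 applies.

(ii) The descendants of $a$ in $M$ include its own bucket. By F5 they include all of any other bucket that they meet. They are therefore closed under taking uncertain children, and contain $Q(a)$.

We claim that each $w\in Q(a)$ either lies in the bucket of $a$, or covers in $\mathcal P$ a set that meets this bucket. We argue by induction along steps from $w$ to $w'\in N(w)$. A circle edge preserves both alternatives, by F5. For any other step, $w'$ covers a set $C'\ni w$ by Lemma 1. This suffices if $w$ is in the bucket of $a$. If instead $w$ covers a set $C$ that meets the bucket, then $w'$ covers $C\cup C'$, because

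$$pa(w)\subseteq pa(w')\qquad\text{and}\qquad sib(w)\subseteq C'\cup sib(w').$$

This proves the claim.

Now let $v\in Q(a)$ be adjacent to $a$. If they share a bucket, then $v\in N(a)$. Otherwise $a\in pa(v)$, because $v$ is a descendant of $a$ in $M$. By the claim, $v$ covers a set containing a node with the same parents and siblings as $a$. Adding $a$ to this set leaves it covered. Lemma 1 gives $v\in N(a)$. ∎

### Proof of the Structure Theorem

For a graph $G$, let $D_v$ be the district of $v$ in $G[an(v)]$, and let $C_v=D_v\setminus\{v\}$. If $c\in C_v$, then $D_c\subseteq C_v$. Lemmas 3(i) and 4(ii) below are versions of the visibility lemmas of Zhang (2008b).

**Lemma 3.** *Let $G$ have MAG $M$.*

*(i) We have $pa_M(v)=C_v\cup pa_G(D_v)$. For every $c\in C_v$, the edge $c\to v$ is invisible in $M$.*

*(ii) In every explanation with graph $G$, there are numbers $\gamma_{cv}$ such that*

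$$r^M_v=e_v+\sum_{c\in C_v}\gamma_{cv}\,e_c. \tag{5}$$

*Proof.* (i) By F1, two nodes are adjacent in $M$ exactly when they are adjacent in $G^A$, where $A$ is the set of their ancestors. In $G^{an(v)}$, the only defining clique that contains $v$ is $D_v\cup pa_G(D_v)$. This gives the formula for $pa_M(v)$. Likewise, if neither $a$ nor $c$ is an ancestor of the other, then $a\leftrightarrow c$ in $M$ exactly when they share a district of $G[an(\{a,c\})]$.

We check that $v$ covers $C_v$ in $M$. Let $c\in C_v$. The inclusion $D_c\subseteq C_v$ gives $pa_M(c)\subseteq pa_M(v)$. Suppose $a\leftrightarrow c$ in $M$. Then $a$ and $v$ share a district of $G[an(\{a,v\})]$. Also $v\notin an(a)$, since $c\notin an(a)$. If $a\in an(v)$, then $a\in C_v$. Otherwise $a\leftrightarrow v$ in $M$. Lemma 1 now applies.

(ii) Let $E$ be the span of the proper ancestors of $v$. Their regression residuals span $E$, and so do their errors. Since $M$ is ancestral, F2 shows that $r^M_v$ is orthogonal to $E$. Both $v-r^M_v$ and $v-e_v$ lie in $E$. Hence $r^M_v$ is the residual of $e_v$ after regression on the errors of the proper ancestors. The error covariance on $an(v)$ is block diagonal by districts, so this regression involves only $C_v$. ∎

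**Lemma 4.** *(i) Take an explanation with graph $G$ and arbitrary real numbers $t_{cv}$. Then*

$$e'_v=e_v+\sum_{c\in C_v}t_{cv}\,e_c$$

*are the errors of an explanation of the same $\Sigma$. Its directed edges are those of the MAG of $G$.*

*(ii) If $a\to b$ is invisible in a MAG $M$, then adding $a\leftrightarrow b$ gives a graph whose MAG is $M$.*

*Proof.* (i) Let $M$ be the MAG of $G$. Let $K$ have the directed edges of $M$, and an edge $u\leftrightarrow v$ whenever $D_u\cup D_v$ is bidirected-connected in $G$.

By Lemma 3(i), $v-e'_v$ is a combination of $pa_M(v)$. The $e'_v$ form a basis, so their covariance matrix is positive definite. Distinct $e'_u,e'_v$ are uncorrelated unless $u\leftrightarrow v$ in $K$. They therefore define a linear model on $K$ with covariance matrix $\Sigma$.

The graph $K$ contains $G$ and has the same ancestral sets. If $A$ is ancestral and $v\in A$, then $D_v$ lies in the district of $v$ in $G[A]$. So $K[A]$ and $G[A]$ have the same districts $D$ and the same sets $D\cup pa(D)$. By F1, $K$ and $G$ have the same separations.

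(ii) The ancestral sets do not change, so it suffices to show that each $M^A$ does not change. This is clear if $b\notin A$. Otherwise take a bidirected-connected set $C\ni a$ covered by $b$, and note that $C\subseteq A$.

If $C$ has a sibling in $A\setminus C$, that node is a sibling of $b$. Then $a$ and $b$ already share a district. If it has none, then $C$ is a district of $M[A]$. Since $C\cup pa(C)\subseteq pa(b)$, merging $C$ with the district of $b$ adds no edge to $M^A$. ∎

Combining the two parts, an invisible edge $a\to b$ in a MAG $M$ of the class gives an explanation $M(a,b,t)$ for every real $t$. Its errors are

$$e_b=r^M_b+t\,r^M_a,\qquad e_v=r^M_v\quad(v\neq b). \tag{6}$$

**Lemma 5.** *Suppose two MAGs $M,M'$ in the class differ only in that $M$ has $a\to b$ and $M'$ has $a\leftrightarrow b$. Then both regression models are explanations on the graph $M\cup M'$, whose MAG is $M$.*

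*Consequently, a function of $\Lambda$ is identified if, in every explanation, it agrees with its value in the regression model of that explanation's MAG.*

*Proof.* If $a\to b$ were visible in $M$, then F3 would put it in $M'$. So it is invisible, and Lemma 4(ii) gives the first statement. A function as in the second statement then has the same value at $B^M$ and $B^{M'}$. By F4 it has the same value in all regression models, and hence in all explanations. ∎

**Proof of Theorem 1.** Let $G$ be a graph that carries an explanation, and let $M$ be its MAG. Let $\mathcal L_G$ be the affine space of matrices $\Lambda$ such that

$$v-\sum_u\lambda_{uv}u\;\in\; r^M_v+\operatorname{span}\{r^M_c:c\in C_v\}\qquad\text{for all }v .$$

This space depends only on $G$ and $\Sigma$.

Take any explanation on $G$. By (5) and the inclusions $D_c\subseteq C_v$, the span above is contained in $\operatorname{span}\{e_c:c\in C_v\}$. The two spans have the same dimension, so they are equal. Thus $\mathcal L_G$ contains the coefficient matrix of every explanation on $G$, by (5). Each of its points is the coefficient matrix of an explanation, by Lemma 4(i).

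The set in the theorem is therefore the finite union of the spaces $\mathcal L_G$. Each $\mathcal L_G$ contains a matrix $B^M$. By Lemma 5, the matrices of two consecutive MAGs in F4 lie in a common $\mathcal L_G$. So the union is connected.

Give $\mathcal L_G$ coordinates by writing the error of $v$ as $r^M_v+\sum_c t_{cv}r^M_c$. The coordinate $t_{cv}$ changes only column $v$ of $\Lambda$, and changes it affinely. A path uses at most one entry from each column. Hence a path effect is a polynomial that is affine in each coordinate separately.

If this polynomial is not constant, it has a nonzero partial derivative at some point. Varying that coordinate then produces every real value. If it is constant on every $\mathcal L_G$, it is constant on their connected union. ∎

### Proof of Completeness of CLI

**Proof of Theorem 2.** Let $\ell=\sum_v\ell_v r^M_v$ be certified for $x$. The regression model gives $\ell_x=0$. For $w\in N(x)$, Lemma 2(i) provides the explanation $M(x,w,t)$, in which $\tau_x(\ell)=\ell_x-t\ell_w$. Hence $\ell_w=0$.

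For the converse, fix an explanation with graph $G$ and a node $v\notin N(x)\cup\{x\}$. We must show that $\tau_x(r^M_v)=0$.

*Case 1: $v\notin Q(x)$.* Consider any explanation, with MAG $M'$. If $c\in C_w$, then $w\in N(c)$ by Lemma 3(i). So $w\notin Q(x)$ implies that $C_w$ misses $Q(x)$. By (5) and a dimension count,

$$\operatorname{span}\{r^{M'}_w:w\notin Q(x)\}=\operatorname{span}\{e_w:w\notin Q(x)\}.$$

By Lemma 5, the right side is the same space in all explanations. It therefore contains $r^M_v$. Since $x\in Q(x)$, the coefficient of $e_x$ in $r^M_v$ is zero.

*Case 2: $v\in Q(x)$.* By Lemma 2(ii), $x$ is an ancestor of $v$ in $M$ and is not adjacent to it. Hence $S=pa_M(v)$ separates $x$ and $v$ in $M$, and so also in $G$.

Add a node $f$, uncorrelated with all the errors, with the single edge $f\to x$ and coefficient one. Each variable $w$ becomes $\tilde w=w+\tau_x(w)f$. A path from $f$ to $v$ that is open given $S$ would contain an open path from $x$ to $v$. So $S$ separates $f$ and $v$. By F1, the coefficient of $f$ is zero in the regression of $\tilde v$ on $f$ and $\{\tilde s:s\in S\}$. On the other hand,

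$$\tilde v=\sum_{s\in S}\beta^M_{sv}\,\tilde s+\tau_x(r^M_v)\,f+r^M_v ,$$

and the last term is uncorrelated with all the regressors. The coefficient of $f$ is therefore $\tau_x(r^M_v)$. ∎

**Proof of Theorem 5.** The entry $T^x_{wv}$ is the coefficient of $r^{M_x}_w$ in $v$. By Theorem 2, $\theta$ solves (4) exactly when $y-\sum_z\theta_z z$ is certified for every $x\in X$. By (3), this holds exactly when $\theta$ is the joint effect in every explanation. If there is no solution, some coordinate is not identified, and Theorem 1 applies to it.

For the running time, one graph search per edge finds the sets $N(x)$ in $O(n^4)$ steps. Maximum cardinality search orients the buckets. Each treatment requires $n$ regressions and one matrix inversion, each of cost $O(n^3)$. System (4) has at most $|X|n$ equations in $|X|$ unknowns, so Gaussian elimination stays within the bound. ∎

**Proof of Corollary 2.** If $N(x)=\varnothing$, then Theorem 5 with $X=\{x\}$ identifies every total effect of $x$. So if $W$ contains all the other nodes, the total effects from $W$ determine $(I-\Lambda)^{-1}$, and hence $\Lambda$.

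Conversely, let $x\notin W$ and $w\in N(x)$. The explanations $M_x(x,w,t)$ have distinct coefficient matrices. By (6), they have the same $\tau_v$ for every $v\ne x$. ∎

### Proof of the Graphical Criterion

**Lemma 6.** *Take an explanation with MAG $M$ and numbers $\gamma_{cv}$ as in (5), with $\gamma_{cv}=0$ for $c\notin C_v$. Put $d_x=1$, and $d_z=-p_X(x,z)$ for $z\in X\setminus\{x\}$. Then*

$$
p_X(x,y)-p^M_X(x,y)=\sum_{z\in X}\ \sum_{v\notin X}d_z\,\gamma_{zv}\,p^M_X(v,y). \tag{7}
$$

*Proof.* Write (2) for the regression model, and substitute (5) for its residuals. Then read off the coefficient of $x$ in the basis $X\cup\{e_v:v\notin X\}$.

By (2) for the given explanation, the coefficient of $x$ in $y$ is $p_X(x,y)$. For $z\in X$, equation (2) with outcome $z$ and treatments $X\setminus\{z\}$ shows that the coefficient of $x$ in $e_z$ is $d_z$. The errors of untreated nodes contribute nothing. ∎

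**Proof of Theorem 3(i).** Suppose that a term of (7) is nonzero. Then $M$ contains an invisible edge $z\to v$ with $v\notin X$, and a directed route from $v$ to $y$, possibly of length zero. So $z$ is exposed. Moreover, either $z=x$ or there is a directed route from $x$ to $z$ in the explanation's graph, and hence in $M$.

This contradicts $(\star)$ unless $z\ne x$ lies in the bucket of $x$. In that case the route from $x$ to $z$ stays inside the bucket. Let $q$ be its last node before $z$. By Lemma 1, $q\to v$ in $M$. Skipping $z$ therefore gives a directed route from $x$ through $q$ and $v$ to $y$.

If $q\ne x$, this route starts with a circle edge of $\mathcal P$. If $q=x$, then $v$ lies in $Q(x)$ and is adjacent to $x$, so $v\in N(x)$ by Lemma 2(ii). In both cases $x$ is exposed, which again contradicts $(\star)$.

Thus (7) vanishes in every explanation. Lemma 5 completes the proof. ∎

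**Proof of Theorem 3(ii).** Let $z=x$ if $x$ is exposed. Otherwise let $z$ be an exposed treatment outside the bucket of $x$ that a route from $x$ reaches, and choose a shortest route from $x$ to $z$. In both cases, also choose a route from $z$ to $y$ that is shortest among those whose second node lies in $N(z)$. Call its second node $v$, and note that $v\notin X$.

Neither route contains consecutive nodes $q,w,w'$ with $q\in pa(w)$ and $w\circ\!\!-\!\!\circ\,w'$. Indeed, F5 would give $q\in pa(w')$, so $w$ could be skipped. If $q=z$ and $w=v$, the shorter route is still admissible: $w$ and $w'$ cover the same sets, so $w'\in N(z)$ by Lemma 1.

Hence the circle edges of each route form an initial segment. This segment is chordless, since a chord would be a circle edge and would give a shorter admissible route.

Take a standard MAG $M$ in which $x$ and $z$ are first in their buckets. The chosen routes are directed in $M$, and $z\to v$ is invisible by Lemma 2(i).

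In the explanation $M(z,v,t)$, we have $\gamma_{zv}=-t$, and every other $\gamma$ is zero. Only the equation of $v$ has changed, and $v$ is not an ancestor of $z$. So $p_X(x,z)=p^M_X(x,z)$, and (7) becomes

$$p_X(x,y)=p^M_X(x,y)\pm t\;p^M_X(x,z)\,p^M_X(v,y).$$

Because the routes are directed in $M$, the slope is a nonzero polynomial in the entries of $B^M$. These entries are free parameters by F2, so the slope is nonzero at almost every $\Sigma$. Varying $t$ then gives every real value.

For a direct effect, $v=y$, and the slope is $\pm1$ or $\pm\beta^M_{xz}$. The latter is nonzero at every faithful $\Sigma$, because $x$ and $z$ are adjacent. ∎

**Proof of Theorem 4.** Let $G$ be the latent projection of the DAG, and let $M$ be its MAG. The observed covariance matrix is faithful by F2. By Theorem 3(i), the numbers $p^M_X(z,y)$ are the same for all MAGs in the class, so it suffices to treat this one.

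Let $R$ be the set of untreated nodes that have a directed route to $y$ in $M$, including $y$ itself. For $v\in R$, the set $D_v$ misses $X$, since otherwise Lemma 3(i) would give an exposed treatment.

Add a fair coin $f$ as a parent of each treatment, and let it select the observational or the experimental regime. For $v\in R$, apply F1 to the ancestral set $an(v)\cup\{f\}$. The only defining clique that contains $v$ is $D_v\cup pa(D_v)$. This equals $\{v\}\cup pa_M(v)$ and does not contain $f$. So $v$ is independent of $f$ given $pa_M(v)$.

Both regimes have positive densities on $V$. Hence, also in the experimental regime, the conditional law of $v$ given $pa_M(v)$ is almost surely its observational Gaussian regression. The parents of nodes in $R$ lie in $R\cup X$. Induction in a topological order now shows that each $v\in R$ is integrable in the experimental regime, with

$$\mathbb E[v]=\sum_u\beta^M_{uv}\,\mathbb E[u].$$

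Substituting these equations into the one for $y$ gives the result. ∎
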